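\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Finite-time Non-overshooting Leader-following Consensus for Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite-time non-overshooting consensus theorem of Li, Polyakov, Wang and Zheng. The assumptions are theirs: undisturbed integrator chains of any order, a fixed directed graph rooted at a leader with zero input, and a homogeneous protocol of degree $\mu\in[-1,0)$ tuned by linear matrix inequalities. Along a trajectory, the protocol is a linear feedback whose repeated pole moves to the left. Freezing the pole at the first possible violation reduces the invariance of the safe cone to the binomial theorem. Neither the dynamics of the homogeneous barrier function nor the theory of positive systems is needed.
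\end{abstract}

\section{Introduction}\label{Intro}

In leader-following consensus, every agent of a Multi-Agent System (MAS) has to reach the state of a leader using only data from its neighbors. Two further requirements are common in applications. Agreement should be reached in finite time, and no follower should pass the leader on the way.

The first requirement can be met by a feedback whose gains depend on an implicitly defined Lyapunov function. This construction goes back to Korobov \cite{korobov}, and its homogeneous form is developed in \cite{pep,book}. The interpretation of such feedbacks as state-dependent pole placement is familiar from soft variable-structure control \cite{adamy}.

For the second requirement, Krstic and Bement \cite{kb} use backstepping to obtain a cascade of first-order equations that preserves signs. Abel \emph{et al.} \cite{abel} keep such a cascade under a growing gain by including derivatives of the gain in the feedback. Polyakov and Krstic \cite[Theorem~1]{pk} meet both requirements for one integrator chain with a homogeneous feedback of degree $-1$. Li, Polyakov, Wang and Zheng \cite[Theorem~3]{li} obtain a distributed protocol for every degree $\mu\in[-1,0)$. Their theorem is the subject of this paper.

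Its main assertion is the invariance of a nonlinear cone. In \cite{pk,li}, this is proved by first analyzing the linear feedback and then differentiating a vector barrier function that contains the implicit Lyapunov function. Two matrix intertwining identities turn the derivative into a state-dependent tridiagonal Metzler system, to which the theory of positive systems is applied. A second differential equation is used in \cite{li} to locate initial states in the cone. A more general approach, which covers multi-input plants, starts from Nagumo's tangent cone criterion \cite{pk2}.

We replace these steps by one scalar argument. The protocol places all poles at a point $-\ell(t)$, and $\ell$ does not decrease. By the binomial theorem, the inequalities that describe the cone remain true when $\ell(t)$ is replaced by a larger number. They can therefore be studied, up to their first violation, with $\ell$ frozen at its final value, and a constant-rate integrating factor gives a contradiction. The same binomial formula settles the assertion about initial states. The graph reduction and the Lyapunov estimate are standard, and we prove them as well, so that no result of \cite{li,pk,pk2} enters the proof.

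Section~\ref{PF} recalls the system and the protocol. Section~\ref{Pre} contains the standard steps. Section~\ref{MR} proves the scalar lemma and the theorem. Section~\ref{Ex} illustrates the argument on double integrators, and Section~\ref{Con} concludes.

\textit{Notations}:
$\overline{a,b}$ stands for the integers $a,\dots,b$;
$\eta_1,\dots,\eta_n$ is the standard basis of $\R^n$ and $I_n$ the identity matrix;
inequalities between vectors are componentwise;
$P\succ0$ ($P\prec0$) denotes a symmetric positive (negative) definite matrix;
$|x|$ is the Euclidean norm and $\|x\|_P=\sqrt{x^\top Px}$.

\section{Problem Formulation}\label{PF}

We use the setting of \cite{li}, with a leader labeled $0$ and followers labeled $\overline{1,N}$.

\subsubsection{Agent dynamics}
The states $x_i\in\R^n$ obey
\begin{equation}\label{eq:dyn}
\dot x_i=Ax_i+Bu_i,\quad i=\overline{0,N},\qquad u_0=0,
\end{equation}
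where $A=\sum_{k=1}^{n-1}\eta_k\eta_{k+1}^\top$ and $B=\eta_n$. The errors $e_i=x_i-x_0$ thus satisfy
\begin{equation}\label{eq:err}
\dot e_i=Ae_i+Bu_i,\quad i=\overline{1,N}.
\end{equation}
We write $e=(e_1^\top,\dots,e_N^\top)^\top$.

\subsubsection{Communication network}
Put $w_{ij}=1$ if agent $i$ receives data from agent $j\neq i$, in which case $j$ is a \emph{neighbor} of $i$, and $w_{ij}=0$ otherwise. The graph is fixed, the leader has no neighbors, and each follower can be reached from the leader by a directed path.

\subsubsection{Transmitted data}
Agent $i$ sends $x_i$ and a vector $v_i\in\R^n$, where $v_0=0$ and
\begin{equation}\label{eq:v}
v_i=\frac{\sum_{j=0}^N w_{ij}(x_i-x_j+v_j)}{\sum_{j=0}^N w_{ij}},\quad i=\overline{1,N}.
\end{equation}

\subsubsection{Control problem}
For $\lambda>0$ and $\mu\in[-1,0)$, put
\begin{gather*}
K=\eta_1^\top(A+\lambda I_n)^n,\qquad F=A-BK,\\
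G=\diag\{1-\mu(n-k)\}_{k=1}^n,\qquad \dn(s)=\exp(sG).
\end{gather*}
Let $P$ be any solution of the linear matrix inequalities
\begin{equation}\label{eq:lmi}
P\succ0,\quad PG+GP\succ0,\quad PF+F^\top P\prec0.
\end{equation}
The \emph{canonical homogeneous norm} $\|x\|_\dn$ of $x\neq0$ is the number $r>0$ with $\|\dn(-\ln r)x\|_P=1$, and $\|0\|_\dn=0$ (see Section~\ref{Hom}). With
\[
\pi(x)=\dn(-\ln\|x\|_\dn)x\quad(x\neq0),\qquad \pi(0)=0,
\]
the protocol of \cite{li} reads
\begin{equation}\label{eq:u}
u_i=-\|v_i\|_\dn^{1+\mu}K\pi(v_i),\quad i=\overline{1,N}.
\end{equation}
For $\mu=-1$ it is discontinuous at $v_i=0$, and Filippov solutions are used.

Let $H$ be the matrix with rows $-\eta_1^\top(A+\lambda I_n)^k$, $k=\overline{0,n-1}$. The safe set, the linear cone and the homogeneous cone are
\begin{align*}
\Sigma&=\{e:\eta_1^\top e_i\le0,\ i=\overline{1,N}\},\\
\Omega&=\{e:He_i\ge0,\ i=\overline{1,N}\},\\
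\Omega_\dn&=\{e:H\pi(e_i)\ge0,\ i=\overline{1,N}\}.
\end{align*}
The last set is preserved by the dilation, since $\pi(\dn(s)x)=\pi(x)$.

\begin{Def}
The error equation is \emph{globally finite-time stable} if its origin is Lyapunov stable and every solution vanishes from some finite time $T(e(0))$ on. A set is \emph{strictly positively invariant} if every solution that starts in it remains in it for all $t\ge0$.
\end{Def}

The problem is to prove finite-time stability, to show that $\Omega_\dn$ is a strictly positively invariant subset of $\Sigma$, and to find initial errors in $\Omega_\dn$.

\section{Preliminaries}\label{Pre}

\subsection{Maximum Principle on the Graph}

The classical discrete maximum principle decouples the agents.

\begin{lem}\label{lem:graph}
Equation \eqref{eq:v} has the unique solution $v_i=e_i$, $i=\overline{1,N}$.
\end{lem}

\begin{proof}
Put $\delta_i=v_i-e_i$, so that $\delta_0=0$. Since $x_i-x_j=e_i-e_j$, equation \eqref{eq:v} says that, for each follower $i$, $\delta_i$ is the average of the $\delta_j$ over its neighbors. This holds for $\delta=0$. Conversely, if a follower attains $\max_j|\delta_j|$, then so do all its neighbors, by the triangle inequality. Tracing a path back to the leader gives $\max_j|\delta_j|=|\delta_0|=0$.
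\end{proof}

\subsection{Homogeneous Norm}\label{Hom}

Let $x\ne0$ and $z=\dn(-s)x$. The function $s\mapsto\|z\|_P^2$ has derivative $-z^\top(PG+GP)z<0$. It decreases from $+\infty$ to $0$, because the diagonal entries of $G$ are positive. Hence $\|x\|_\dn$ is well defined, and it is smooth for $x\neq0$ by the implicit function theorem. Moreover, for $r>0$,
\begin{equation}\label{eq:ball}
\|x\|_\dn\le r\iff\|\dn(-\ln r)x\|_P\le1.
\end{equation}
These sets are ellipsoids centered at the origin, and they shrink to it as $r\to0$. In particular, $\|\cdot\|_\dn$ is also continuous at $0$.

The matrix $D=\dn(-\ln r)=\diag\{r^{\mu(n-k)-1}\}_{k=1}^n$ satisfies
\begin{equation}\label{eq:D}
DA=r^\mu AD,\qquad DB=r^{-1}B,
\end{equation}
since consecutive diagonal entries have ratio $r^\mu$ and the last one is $r^{-1}$.

\subsection{Finite-time Consensus}

Since $\|\pi(x)\|_P\le1$, the closed-loop vector field is locally bounded. It is also measurable, so a Filippov solution exists from each initial state, and bounded solutions extend to all $t\ge0$ \cite{filippov}. By Lemma~\ref{lem:graph}, its $i$th block depends only on $e_i$ and is smooth for $e_i\ne0$. Thus $e_i$ is a classical solution wherever it is nonzero. The next lemma is the usual implicit Lyapunov function estimate \cite{korobov,pep}, also used in \cite{pk,li}.

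\begin{lem}\label{lem:decay}
Under \eqref{eq:v}--\eqref{eq:u}, the error equation \eqref{eq:err} is globally finite-time stable, and each $\|e_i\|_\dn$ is nonincreasing along every solution.
\end{lem}

\begin{proof}
Put $r=\|e_i\|_\dn$ and, where $r>0$, $z=De_i$. By \eqref{eq:D},
\[
\dot z=r^\mu Fz-(\dot r/r)Gz.
\]
As $z^\top Pz=1$, we have $z^\top P\dot z=0$, and therefore
\[
\dot r=r^{1+\mu}\,\frac{z^\top PFz}{z^\top PGz}\le-c\,r^{1+\mu}.
\]
Here $-c$ is the maximum of the quotient on $\|z\|_P=1$, which is negative by \eqref{eq:lmi}. So the continuous function $r^{|\mu|}$ has derivative at most $-c|\mu|$ wherever it is positive. It is thus nonincreasing, and it vanishes for $t\ge r(0)^{|\mu|}/(c|\mu|)$. Boundedness of solutions and Lyapunov stability follow, because the ellipsoids \eqref{eq:ball} are invariant for each $e_i$.
\end{proof}

\section{Finite-time Non-overshooting Consensus}\label{MR}

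\subsection{Non-overshooting with a Moving Pole}

For a scalar function $y$ of class $C^n$ and a \emph{constant} $s$, define
\[
y_k(t,s)=\Big(\frac{d}{dt}+s\Big)^ky(t),\quad k=\overline{0,n}.
\]
In an expression such as $y_k(t,\ell(t))$, the value $s=\ell(t)$ is substituted after the differentiation. The binomial theorem gives
\[
y_k(t,s)=\sum_{j=0}^k\binom kj(s-\sigma)^{k-j}y_j(t,\sigma).
\]
Consequently, if $s\ge\sigma$ and $y_j(t,\sigma)\ge0$ for all $j<n$, then
\begin{equation}\label{eq:mono}
y_k(t,s)\ge y_k(t,\sigma),\quad k=\overline{0,n}.
\end{equation}

\begin{lem}\label{lem:pole}
Let $\ell$ be positive, continuous and nondecreasing on $[0,T)$. Let $y\in C^n([0,T))$ satisfy $y_n(t,\ell(t))\ge0$ on $[0,T)$. If the inequalities
\begin{equation}\label{eq:cone}
y_k(t,\ell(t))\ge0,\quad k=\overline{0,n-1},
\end{equation}
hold at $t=0$, then they hold on $[0,T)$. If they are all strict at $t=0$, then they remain strict.
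\end{lem}

\begin{proof}
Start with the strict case. Suppose that there is a first time $\tau>0$ at which $y_k(\tau,\ell(\tau))=0$ for some $k<n$, and freeze $s=\ell(\tau)$. For $t\in[0,\tau]$, inequality \eqref{eq:mono} applies with $\sigma=\ell(t)\le s$, so
\begin{align*}
\frac{d}{dt}\big(\exp(st)\,y_k(t,s)\big)&=\exp(st)\,y_{k+1}(t,s)\\
&\ge\exp(st)\,y_{k+1}(t,\ell(t))\ge0.
\end{align*}
This gives the contradiction
\[
0=\exp(s\tau)\,y_k(\tau,s)\ge y_k(0,s)\ge y_k(0,\ell(0))>0.
\]
In the general case, replace $y$ by $y+\varepsilon$ with $\varepsilon>0$. This adds $\varepsilon\ell(t)^k>0$ to $y_k(t,\ell(t))$ for $k=\overline{0,n}$. Apply the strict case and let $\varepsilon\to0$.
\end{proof}

\begin{remark}
For constant $\ell$, the $y_k$ are the backstepping variables of \cite{kb}. Arguing at a first contact after an $\varepsilon$-perturbation is a classical device for differential inequalities \cite{walter}. The step added here is to freeze $s$ at the contact time by means of \eqref{eq:mono}, so that $\ell$ is never differentiated.
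\end{remark}

\subsection{The Homogeneous Protocol}

The following statement is \cite[Theorem~3]{li}.

\begin{thm}\label{thm:main}
Consider the MAS \eqref{eq:dyn} on a fixed directed graph rooted at the leader. Let $\lambda>0$ and $\mu\in[-1,0)$, and let $P$ satisfy \eqref{eq:lmi}. Under the protocol \eqref{eq:v}, \eqref{eq:u}:

a) the error equation \eqref{eq:err} is globally finite-time stable;

b) $\Omega_\dn\subset\Sigma$, and $\Omega_\dn$ is strictly positively invariant;

c) if $e(0)\in\Omega$ and $\|e_i(0)\|_P\le1$ for $i=\overline{1,N}$, then $e(0)\in\Omega_\dn$.
\end{thm}

\begin{proof}
Claim a) is in Lemma~\ref{lem:decay}. The first entry of $H\pi(e_i)$ has the sign of $-\eta_1^\top e_i$, so $\Omega_\dn\subset\Sigma$.

Fix a follower $i$. Once $e_i$ vanishes it remains zero, and $H\pi(0)=0$. We may thus assume $e_i(0)\ne0$ and work on the interval $[0,T)$ on which $r=\|e_i\|_\dn>0$. Put
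\[
y=-\eta_1^\top e_i,\qquad \ell=\lambda r^\mu.
\]
By Lemma~\ref{lem:decay}, $\ell$ is positive, continuous and nondecreasing. By \eqref{eq:err}, $y^{(j)}=-\eta_1^\top A^je_i$ for $j<n$, and $y^{(n)}=-u_i$ is continuous. As $A^n=0$, it follows that
\begin{equation}\label{eq:yk}
\begin{aligned}
y_k(t,s)&=-\eta_1^\top(A+sI_n)^ke_i,\quad k<n,\\
y_n(t,s)&=-\eta_1^\top(A+sI_n)^ne_i-u_i.
\end{aligned}
\end{equation}
By \eqref{eq:D}, $D(A+\ell I_n)^k=r^{k\mu}(A+\lambda I_n)^kD$. Apply the first row of this identity to $e_i$, and recall that $De_i=\pi(e_i)$:
\[
\eta_1^\top(A+\ell I_n)^ke_i=r^{1+\mu(k+1-n)}\,\eta_1^\top(A+\lambda I_n)^k\pi(e_i).
\]
For $k=n$ the right-hand side is $-u_i$, so $y_n(t,\ell(t))=0$ by \eqref{eq:yk}. The cases $k<n$ show that $H\pi(e_i(t))\ge0$ is equivalent to \eqref{eq:cone}. Lemma~\ref{lem:pole} now gives b).

In c), the assumption $He_i(0)\ge0$ says that $y_k(0,\lambda)\ge0$ for $k<n$. By \eqref{eq:ball}, $r(0)\le1$, so $\ell(0)\ge\lambda$. Hence \eqref{eq:mono} yields \eqref{eq:cone} at $t=0$, that is, $H\pi(e_i(0))\ge0$.
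\end{proof}

\begin{remark}
As in \cite{li}, the matrix $P$ is part of the hypotheses. Such a matrix always exists. By \cite[Theorem~1]{pk}, the system \eqref{eq:lmi} is solvable for $\mu=-1$. The same $P$ works for every $\mu\in[-1,0)$, since the corresponding $G$ is a convex combination of $I_n$ and the generator for $\mu=-1$. This fact is not used in the proof.
\end{remark}

\section{Illustrative Example}\label{Ex}

Let $n=2$ and $\lambda=1$, as for the robots simulated in \cite{li}. Then $K=(1,2)$, and $P=\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ satisfies \eqref{eq:lmi} for every $\mu\in[-1,0)$, with $PF+F^\top P=-2I_2$. Let $y$ be the distance by which follower $i$ trails the leader, and let $\ell=\|e_i\|_\dn^\mu$. While $e_i\ne0$, the closed loop is
\[
\ddot y+2\ell\dot y+\ell^2y=0,
\]
and the cone is given by $y\ge0$ and $\dot y+\ell y\ge0$. Inside the cone, every constant $s\ge\ell$ satisfies
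\[
\ddot y+2s\dot y+s^2y=2(s-\ell)(\dot y+\ell y)+(s-\ell)^2y\ge0.
\]
Suppose that both cone inequalities are strict at $t=0$, and take $s=\ell(\tau)$ at a first contact time $\tau$. Then $\exp(st)y$ is convex on $[0,\tau]$ and starts with positive value and slope. Both are still positive at $\tau$, so no contact takes place before $e_i$ reaches zero.

\section{Conclusion}\label{Con}

The finite-time non-overshooting consensus theorem of \cite{li} has been proved under its original assumptions, including the discontinuous case $\mu=-1$. The matrix inequalities make the homogeneous norm decrease, which moves the repeated pole to the left. The invariance of the cone and the condition on initial errors then follow from one binomial inequality. The argument relies on the integrator chain structure, and it does not address the separate results of \cite{li} on disturbances.

\end{document}
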